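\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vxi}{\bm{\xi}}

\title{Expectigrad Revisited: A Short Proof of the Regret Bound\\ with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods compute a stepsize from the very sample that it
multiplies, and their analyses often spend most of their length on this
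correlation. The nonconvex regret bound of Daley and Amato for Expectigrad is
one example. We prove that bound with one scalar inequality and one telescoping
sum, without estimating the correlation. The proof covers the whole range of
learning rates, handles the sparsity counter that the original proof sets aside,
and removes the $O(1/\sqrt{T})$ term. The original statement omits a factor of
$2$ that is present in its own derivation. We show that the statement is false
without this factor, and that no smaller factor can replace it.
\end{abstract}

\section{Introduction}

Neural networks are routinely trained by methods that give each parameter its
own stepsize, such as AdaGrad \citep{duchi} and Adam \citep{kingma}. After
\citet{reddi} showed that Adam can fail on a convex problem, \citet{daley}
proposed Expectigrad, which replaces Adam's exponential moving average of squared
gradients with an arithmetic mean. Their main theorem (their Theorem 2) bounds
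the average squared gradient norm of Expectigrad on smooth nonconvex objectives.

The apparent obstacle to such a bound is that the stepsize depends on the current
sample, so the expected update need not be a descent direction. Following
\citet{zaheer}, Daley and Amato introduce a surrogate stepsize that depends only
on the past. They then control the error of this substitution through a long
chain of estimates.

Our goal is to show that none of this is needed. Completing a square in each
coordinate turns the troublesome product into a difference of squares, and the
stepsize in front of a square can simply be replaced by its largest or smallest
value. The device is known from the analysis of other methods
\citep{li,guo,sadiev}; Section~\ref{sec:descent} explains what we take from them.
It reduces the proof to the three-line computation (\ref{eq:step}) and gives a
stronger bound. Separately, we show that the leading constant is optimal, and we
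give a short proof of the other theorem of \citet{daley}, non-divergence on the
problem of \citet{reddi}. No result from the literature is assumed.

\section{Preliminaries}

Vectors are bold, arithmetic on them is componentwise, and $\norm{\cdot}$ is the
Euclidean norm. The objective is $f(\vx)=\E[l(\vx,\vxi)]$, a real-valued function
on $\R^d$, where the sample $\vxi$ has distribution $\mathbb{P}$. We work under
the hypotheses of \citet{daley}, with a constant $L>0$.

\begin{assumption}\label{as:below}
The loss $l$ has a finite lower bound.
\end{assumption}
\begin{assumption}\label{as:lip}
For every $\vxi$, the function $l(\cdot,\vxi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:smooth}
For every $\vxi$, the gradient $\nabla l(\cdot,\vxi)$ exists and is $L$-Lipschitz.
\end{assumption}

Put $f^*=\inf f$ and
$\sigma^2=\sup_{\vx}\E\norm{\nabla l(\vx,\vxi)-\nabla f(\vx)}^2$. At time $t$, the
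estimate $\vg_t$ is the average of $\nabla l(\vx_{t-1},\vxi)$ over $b\ge1$ fresh
independent samples. We use three textbook facts, which are verified in
Appendix~\ref{app:facts}:
\begin{gather}
\norm{\vg_t}\le L, \label{eq:bounded}\\
f(\vy)-f(\vx)\le\langle\nabla f(\vx),\vy-\vx\rangle+\tfrac L2\norm{\vy-\vx}^2,
\label{eq:smooth}\\
\E\norm{\vg_t-\nabla f(\vx_{t-1})}^2\le\sigma^2/b. \label{eq:variance}
\end{gather}

\section{Algorithm}

Expectigrad has a learning rate $\alpha>0$, a denominator constant $\epsilon>0$,
and a momentum constant $\beta\in[0,1)$. Starting from a point $\vx_0$ and
$\vs_0=\vn_0=\vm_0=\mathbf{0}$, it computes
\begin{align*}
\vs_t&=\vs_{t-1}+\vg_t^2, &
\vm_t&=\beta\vm_{t-1}+(1-\beta)\frac{\vg_t}{\epsilon+\sqrt{\vs_t/\vn_t}},\\
\vn_t&=\vn_{t-1}+\operatorname{sign}(\vg_t^2), &
\vx_t&=\vx_{t-1}-\frac{\alpha}{1-\beta^t}\,\vm_t,
\end{align*}
with $0/0=0$. The sparsity counter $\vn_t$ records how many nonzero gradients each
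coordinate has received. Both theorems of \citet{daley} assume $\beta=0$, in which
case
\begin{equation}\label{eq:update}
\vx_t=\vx_{t-1}-\veta_t\vg_t,
\qquad
\veta_t=\frac{\alpha}{\epsilon+\sqrt{\vs_t/\vn_t}}.
\end{equation}

\section{Comparison with related analyses}

\subsection{Arithmetic mean normalization}

In the Reddi Problem, the loss at time $t$ is $Cx$ if $N$ divides $t$ and $-x$
otherwise, where $N\ge2$ is an integer and $C>N-1$. The average slope is positive,
so an optimizer should move toward $-\infty$. Theorem 1 of \citet{daley} says that
Expectigrad does so when $\beta=0$. Its proof compares the denominators within each
period.\footnote{That comparison treats the running mean as increasing during the
steps with gradient $-1$, whereas it decreases.} It is easier to observe that the
denominator converges. This is in the spirit of \citet{staib}, who view adaptive
methods as gradient descent with an estimated preconditioner. It also handles
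momentum and gives the exact speed.

\begin{theorem}\label{thm:reddi}
(Drift on the Reddi Problem.) For all $\alpha,\epsilon>0$ and $\beta\in[0,1)$,
\[
\lim_{T\to\infty}\frac{x_T}{T}=-\frac{\alpha\,(C-N+1)}{ND}<0,
\qquad\text{where } D=\epsilon+\sqrt{\frac{C^2+N-1}{N}}.
\]
In particular, $x_T\to-\infty$.
\end{theorem}

Appendix~\ref{app:reddi} contains the proof. The regret bound does not depend on it.

\subsection{Descent with correlated stepsizes}\label{sec:descent}

The only earlier proof of the regret bound that we know is the original one. It
replaces $\vn_t$ by $t$, rewrites the mean as a moving average with varying weight,
and splits the update using a surrogate denominator. It then bounds a difference of
reciprocal square roots, takes conditional expectations, and sums errors of order
$t^{-1/2}$. Our proof has none of these steps. The simple analysis of Adam and
AdaGrad by \citet{defossez}, which aims at a different bound, also devotes a lemma to
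the correlation.

The closest arguments are inequalities that hold for an arbitrary gradient estimate
and come from the identity $g^2-2ag=(g-a)^2-a^2$. \citet{li} use one for scalar
stepsizes. \citet{guo} use one for bounded coordinatewise stepsizes, including those
given by an arithmetic mean. They estimate the two terms containing $g^2$
separately, and their stepsize condition reads
$\alpha\le\epsilon^2/(2L(\epsilon+L))$ here, which falls short of the required range
$\alpha\le\epsilon/L$. \citet[Lemma 3]{sadiev} reach that range for a preconditioned
variance-reduced method by working in the norm of the preconditioner and its dual.
Carried over to Expectigrad, their lemma would imply our inequality (\ref{eq:step}).

The identity and the use of two-sided stepsize bounds are therefore borrowed. Our
simplification relative to these works is a small one: we apply $L\eta^2\le\eta$ in
each coordinate \emph{before} completing the square. No weighted norms are then
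needed, and no displacement term is left over.

\section{Convergence analysis}

Define the regret $R(T)=\sum_{t=1}^T\E\norm{\nabla f(\vx_t)}^2$. The bound of
\citet{daley} has the form\footnote{They write $f(\vx^*)$ for $f^*$. Although they
call $\vx^*$ a local minimizer, their last step uses $\E f(\vx_T)\ge f(\vx^*)$, so we
read it as the global value. We also recover their bound from before that step; see
the end of Appendix~\ref{app:main}.}
\begin{equation}\label{eq:original}
\frac{R(T)}{T}<c\,(\epsilon+L)\,B_T,
\qquad
B_T=\frac{f(\vx_0)-f^*}{\alpha T}
+\frac{2L}{\epsilon^2\sqrt T}\Big(L^2+\frac{\sigma^2}{b}\Big)
+\frac{\sigma^2}{2\epsilon b}.
\end{equation}
Their derivation ends with $c=2$ and sums over $\vx_0,\dots,\vx_{T-1}$. Their
statement prints $c=1$ and sums over $\vx_1,\dots,\vx_T$. The next theorem covers
both ranges at once.

\begin{theorem}\label{thm:main}
(Regret Bound.) Suppose that Assumptions \ref{as:below}--\ref{as:smooth} hold, and
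run Expectigrad with $\beta=0$, $\epsilon>0$, and $0<\alpha\le\epsilon/L$. For all
$T\ge1$ and $b\ge1$,
\[
\frac1T\sum_{t=0}^{T}\E\norm{\nabla f(\vx_t)}^2
\le2(\epsilon+L)\bigg[\frac{f(\vx_0)-f^*}{\alpha T}+\frac{\sigma^2}{2\epsilon b}\bigg].
\]
Since the middle term of $B_T$ is positive, (\ref{eq:original}) holds with $c=2$.
\end{theorem}

Appendix~\ref{app:main} gives the complete proof. Three points follow from it.
First, the rate improves from $O(1/\sqrt T+1/b)$ to $O(1/T+1/b)$. Second, the bound
applies with the true counter $\vn_t$, however sparse the gradients are. Third, the
only property of $\vs_t/\vn_t$ that we use is that its components lie in $[0,L^2]$.
The same bound thus holds for a zero-initialized exponential moving average with any
decay constant, so it does not by itself favor the arithmetic mean.

\section{Counterexamples}

We have not proved (\ref{eq:original}) with the printed value $c=1$ because that
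version is false. It cannot be rescued by making $\alpha$ or $\epsilon$ small.

\begin{theorem}\label{thm:sharp}
(Necessity of the Factor 2.) In each of the following cases, (\ref{eq:original})
fails for $\beta=0$ on a one-dimensional problem that satisfies
Assumptions \ref{as:below}--\ref{as:smooth} and has a global minimizer.
\begin{enumerate}
\item[(a)] Any $c<2$ and any $T\ge1$, with $L=b=1$ and $\alpha=\epsilon$
sufficiently large.
\item[(b)] $c=1$, any $L,\epsilon>0$, and any $0<\alpha\le\epsilon/L$, with $T$
sufficiently large.
\end{enumerate}
\end{theorem}

The examples are in Appendix~\ref{app:sharp}. The first is convex and starts at the
minimizer, so its regret comes entirely from noise. The second has no noise.

\section{Conclusion}

The regret bound for Expectigrad holds because all of its stepsizes lie in a fixed
interval inside $(0,1/L]$. Completing a square turns this fact into a bound along
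every sample path, and randomness enters only through the variance of a minibatch.
The resulting estimate has one term fewer than the original, and its leading
constant cannot be lowered.

\appendix

\section{A lemma from Assumptions 1--3}\label{app:facts}

\begin{lemma}
Inequalities (\ref{eq:bounded}), (\ref{eq:smooth}), and (\ref{eq:variance}) hold.
\end{lemma}

\begin{proof}
Assumption~\ref{as:lip} bounds the difference quotients of $l$ by $L$. This gives
(\ref{eq:bounded}) and, by dominated convergence, $\nabla f=\E\nabla l$. Hence
$\nabla f$ is $L$-Lipschitz by Assumption~\ref{as:smooth}, and integrating it along
the segment from $\vx$ to $\vy$ gives (\ref{eq:smooth}). Given $\vx_{t-1}$, the error
$\vg_t-\nabla f(\vx_{t-1})$ is the average of $b$ independent centered vectors, each
with second moment at most $\sigma^2$. This gives (\ref{eq:variance}).
\end{proof}

\section{Proof of Theorem \ref{thm:reddi}}\label{app:reddi}

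\begin{proof}
The gradients are periodic and nonzero, so $n_t=t$ and $\epsilon+\sqrt{s_t/t}\to D$.
Thus $u_t:=g_t/(\epsilon+\sqrt{s_t/t})=g_t/D+o(1)$, and
$\frac1T\sum_{t=1}^Tu_t\to(C-N+1)/(ND)$. The sequence $u_t$ is bounded, hence so is
$m_t$. Summing the momentum recursion gives
$\sum_{t=1}^Tm_t=\sum_{t=1}^Tu_t-\frac{\beta}{1-\beta}m_T$. Since
$\frac1{1-\beta^t}-1$ is summable in $t$, we obtain
$x_T=-\alpha\sum_{t=1}^Tu_t+O(1)$. Now divide by $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By (\ref{eq:bounded}), each component of $\vs_t/\vn_t$ is zero or a mean of numbers
in $(0,L^2]$. Therefore
\begin{equation}\label{eq:range}
\frac{\alpha}{\epsilon+L}\le\eta_{t,j}\le\frac\alpha\epsilon\le\frac1L.
\end{equation}
Write $\va_t=\nabla f(\vx_{t-1})$. For the analysis only, append one noiseless step
$\vx_{T+1}=\vx_T-\veta_{T+1}\vg_{T+1}$, with $\vg_{T+1}=\va_{T+1}$ and
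$\veta_{T+1}=\veta_T$. For $1\le t\le T+1$, on every sample path,
\begin{equation}\label{eq:step}
\begin{aligned}
2\big(f(\vx_t)-f(\vx_{t-1})\big)
&\le\sum_j\eta_{t,j}\big(L\eta_{t,j}\,g_{t,j}^2-2a_{t,j}\,g_{t,j}\big)
&&\text{by (\ref{eq:smooth}) and (\ref{eq:update})}\\
&\le\sum_j\eta_{t,j}\big((g_{t,j}-a_{t,j})^2-a_{t,j}^2\big)
&&\text{since }L\eta_{t,j}\le1\\
&\le\frac\alpha\epsilon\norm{\vg_t-\va_t}^2-\frac{\alpha}{\epsilon+L}\norm{\va_t}^2
&&\text{by (\ref{eq:range}).}
\end{aligned}
\end{equation}
Sum over $t$, use $f(\vx_{T+1})\ge f^*$, and take expectations. The appended step has
no error, so (\ref{eq:variance}) gives
\[
\frac{\alpha}{\epsilon+L}\sum_{t=0}^{T}\E\norm{\nabla f(\vx_t)}^2
\le2\big(f(\vx_0)-f^*\big)+\frac{\alpha T\sigma^2}{\epsilon b}.
\]
Multiplying by $(\epsilon+L)/(\alpha T)$ finishes the proof.
\end{proof}

The appended step is the usual way to bound a gradient by the optimality gap, and it
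serves only to include $\vx_T$. Summing (\ref{eq:step}) over $t\le T$ instead gives
the same bound for $\vx_0,\dots,\vx_{T-1}$, with $\E f(\vx_T)$ in place of $f^*$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Let $\phi$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to
$|u|-\frac12$ otherwise. Take $l(x,\xi)=\phi(x-\xi)$ with $\xi$ uniform on
$\{-\frac12,\frac12\}$, and let $x_0=0$, $b=1$, and $\alpha=\epsilon\ge1$. The
assumptions hold with $L=1$. Since $f$ is convex and even, $f(x_0)=f^*$. The two
possible gradients differ by at most $1$, with equality on $I=[-\frac12,\frac12]$, so
$\sigma^2=\frac14$.

On $I$ we have $\nabla l(x,\xi)=x-\xi$ and $f'(x)=x$. By (\ref{eq:range}),
$0\le1-\eta_t\le1/(\epsilon+1)$. By induction,
$x_t=(1-\eta_t)x_{t-1}+\eta_t\xi_t$ lies in $I$, and $|x_t-\xi_t|\le1/(\epsilon+1)$.
Consequently, as $\epsilon\to\infty$,
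\[
\frac{R(T)}T\ge\Big(\frac12-\frac1{\epsilon+1}\Big)^2\longrightarrow\frac14,
\qquad
(\epsilon+1)B_T=(\epsilon+1)\Big(\frac{5}{2\epsilon^2\sqrt T}+\frac1{8\epsilon}\Big)
\longrightarrow\frac18.
\]
So (\ref{eq:original}) fails for any $c<2$ once $\epsilon$ is large. For instance,
$\epsilon=99$ gives $R(T)/T>0.24$ and $(\epsilon+1)B_T<0.16$ for every $T$.

(b) We use a sawtooth derivative, as in the worst-case examples for nonconvex
gradient descent \citep{abbas}. Put $h=\alpha L/(\epsilon+L)\in(0,1)$ and
$S=\{0,h,\dots,Th\}$. Let $x_0=0$ and
\[
l(x,\xi)=f(x)=-L\int_0^x\max\{0,\,1-\operatorname{dist}(u,S)\}\,du.
\]
Then $|f'|\le L$, the derivative $f'$ is $L$-Lipschitz, and $\sigma^2=0$. The minimum
is attained at $Th+1$, and $f(x_0)-f^*=L\big(T(h-h^2/4)+\frac12\big)$.

Since $f'=-L$ on $S$, induction gives $s_t/n_t=L^2$ and $x_t=th$ for $1\le t\le T$.
Hence $R(T)/T=L^2$. On the other hand,
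\[
(\epsilon+L)B_T=L^2\Big(1-\frac h4+\frac1{2hT}\Big)
+\frac{2(\epsilon+L)L^3}{\epsilon^2\sqrt T},
\]
which is less than $L^2$ for all large $T$.
\end{proof}

The examples also apply if the regret is summed over $x_0,\dots,x_{T-1}$. Part (b) is
unchanged. In part (a) the lower bound acquires a factor $(T-1)/T$, so every $c<2$
still fails for large $T$.

\end{document}
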